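# Heartbeats and the Minimum Age of Incorrect Information of Symmetric Markov Sources under Generic Transmission Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small the linear Age of Incorrect Information (AoII) can be when the transmitter and the receiver are designed together. The source is a symmetric Markov chain with $N$ states that changes with probability $p\le 1/2$ per slot. The channel is error-free and non-preemptive, with i.i.d. delays and instantaneous acknowledgments. We give a formula for the minimum expected AoII over all causal schemes, accurate up to absolute constant factors for every $N$, $p$ and delay distribution. For fixed $N$ and any fixed delay distribution with finite mean, the minimum is attained within a factor $1+o(1)$, as $p\to0$, by a *heartbeat scheme*. Such a scheme transmits when the source differs from the last delivered sample or when a timer expires, and its receiver reacts to the length of the silence. For Zipf delays with exponent $2<a<3$, fixed $N$ and $p\to0$, we find the exact order of the minimum, which has a phase transition at $a=5/2$. In this range, every scheme that transmits only after source changes loses a polynomial factor in $1/p$.

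## I. Introduction

A remote monitor is useful only while its picture of the monitored process is right. The Age of Information [1] measures how old that picture is, whether or not it is wrong. The Age of Incorrect Information (AoII) [2] measures instead how long the picture has been wrong. It therefore seems to give no credit to an update that repeats what the receiver already knows.

Chen and Ephremides [3] examined this point for a binary Markov source and a non-preemptive channel with generic delay. They calculated the AoII of threshold policies, found that transmitting at zero AoII is harmful because it blocks the channel, and asked for the optimal policy. In [4], for bounded transmission times and under a verifiable condition, they proved that it is optimal to transmit exactly when the estimate is wrong. Preemption is treated in [5], and general sources with phase-type delays in [6]. In all these works the receiver holds the last delivered sample. Maximum a posteriori receivers have been studied for pull-based systems with a delay of at most one slot [7], [8]. Joint optimality of transmitter and receiver is known for instantaneous distortion in several models without random delay [9], [10]. To our knowledge, the minimum AoII over all transmitters and receivers under generic delay has not been determined.

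Freeing the receiver changes the problem. If packets are sent only after source changes, a long silence may mean that nothing has happened or that a packet is stuck in the channel. If packets are also sent on a timer, an overdue delivery can only mean the latter, and the receiver can start trying other states. However, each extra packet may itself get stuck. We call these packets heartbeats, after their counterparts in failure detection [11].

The paper makes three contributions, all for linear AoII and symmetric Markov sources with $p\le1/2$.

1. We determine the minimum expected AoII up to absolute constant factors, for every number of states and every delay distribution (Theorem 1).
2. For a fixed number of states and any fixed delay distribution with finite mean, we prove that heartbeat schemes are optimal within a factor $1+o(1)$ as $p\to0$ (Theorem 2). If the delay has finite variance, the policy of [3], [4] is already optimal in this sense.
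3. For Zipf delays with exponent $2<a<3$, we obtain exact orders as $p\to0$. In every order-optimal scheme, almost all packets are sent although the source has not changed (Theorem 3). The conclusion of [3] is thus reversed once the receiver is free.

Section II describes the system. Section III contains the analysis, and Section IV applies it to Zipf delays. The complete proofs are in the appendices.

## II. System Overview

### A. System Model

Time is slotted. The source $X_k$ takes values in $\mathbb Z_N$, where $N\ge2$, and $X_0=0$. We write $n=N-1$. In each slot the source changes with probability $p\in(0,1/2]$, moving to one of the other $n$ states uniformly at random. The case $N=2$ is the source of [3].

The channel carries one packet at a time. Packet $i$ starts in slot $S_i$ and is delivered in slot $D_i=S_i+T_i$, and $S_{i+1}\ge D_i$. We set $D_0=0$. The delays $T_i$ are independent of the source and are i.i.d. copies of a positive integer random variable $T$, with $p_t=\Pr(T=t)$. Packets are never preempted or discarded, and deliveries are acknowledged instantly. This is the first channel model of [3], without the bound on $T$.

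A *scheme* consists of a transmitter and a receiver, which may share an independent random seed.

- In slot $k$, the transmitter knows the seed, $X_0,\dots,X_k$ and the deliveries so far. If the channel is idle, it may start a packet containing any function of this information.
- The receiver outputs $\hat X_k$ as a function of the seed and of the contents and delivery times of the packets delivered up to slot $k$.

A scheme is *holding* if its packets carry the current state and its receiver outputs the last delivered state. It is *change-driven* if the source changes at least once between any two consecutive transmission starts.

### B. Age of Incorrect Information

As in [3], the AoII evolves as
$$\Delta_k=\mathbb 1\{X_k\ne\hat X_k\}(\Delta_{k-1}+1),\qquad \Delta_{-1}=0 .$$
The expected AoII of a scheme, and its infimum over all schemes, are
$$\bar\Delta=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\Delta_k,\qquad \Delta^*=\inf\bar\Delta .$$
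A run of $\ell$ errors costs $\Gamma(\ell)=\ell(\ell+1)/2$. Since $\Gamma(\ell+\ell')=\Gamma(\ell)+\Gamma(\ell')+\ell\ell'$, we have for every $\delta>0$
$$\Gamma(\ell+\ell')\le(1+\delta)\Gamma(\ell)+(1+1/\delta)\Gamma(\ell').\tag{1}$$
The *local cost* of an interval of slots is its total AoII when the age is reset to zero just before the interval.

### C. System Dynamics

We write $x\wedge y$ for the minimum. The notation $f\lesssim g$ means $f\le cg$ for a constant $c$, and $f\asymp g$ means that this holds in both directions. Constants are absolute, except in Theorems 2 and 3 and their proofs, where they may depend on the fixed parameters.

Let $Z\ge1$ be the slot of the first source change, and put
$$\mu=\mathbb ET,\qquad \varphi=\mathbb E(1-p)^T,\qquad M=\lfloor1/p\rfloor .$$
A packet is *fresh* if the source does not change during its transmission, which has probability $\varphi$. We will often use
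$$\tfrac12<pM\le1,\qquad(1-p)^{1/p}\ge\tfrac14,\qquad1-\varphi\le p\mu,\qquad\varphi\ge\tfrac14\ \text{ if }p\mu\le1.\tag{2}$$
The last bound follows from Jensen's inequality.

Let $\mathcal F_k$ be generated by the seed, $X_0,\dots,X_k$ and the delays of all packets started up to slot $k$. Given $\mathcal F_k$, the later source increments and the delays of later packets are independent and keep their distributions.

The *silent sequence from $k$* consists of the estimates that the receiver would produce after slot $k$ if no further packet were started. It is $\mathcal F_k$-measurable. The actual estimates follow it until a packet started after $k$ is delivered.

*Cycle $i$* is the interval $[D_i,D_{i+1})$. The *rate* $r$ of a scheme is any limit point of $\mathbb E\#\{i:S_i<K\}/K$.

## III. AoII Analysis

**Definition 1 (Heartbeat scheme).** A heartbeat scheme has a timer $H\in\{1,2,\dots,\infty\}$ and a schedule $m=(m_s)_{s\ge0}$ in $\mathbb Z_N$ with $m_0=0$. Packets carry the current state. Let $y$ be the last delivered state and $s$ the number of slots since its delivery, where slot $0$ counts as a delivery of $X_0$.

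- When the channel is idle, the transmitter sends if and only if $X_k\ne y$ or $s\ge H$.
- The receiver outputs $y+m_s$.

A random schedule is drawn independently for each cycle.

**Remark 1.** The choice $H=\infty$, $m\equiv0$ is the threshold policy $\tau=1$ of [3].

### A. Lower Bounds

A receiver that hears nothing can *probe*, that is, output a state other than the one it believes. Trying every other state once per $R$ slots causes $n/R$ errors per slot, but it limits error runs to about $R$ slots. A similar tradeoff appears in classical inspection problems [12]. For a bounded positive random variable $Y$ and a number $u>0$, we define
$$\beta(Y)=\min_{n\le R\le\infty}\Big\{\frac nR+p\,\mathbb E[Y(Y\wedge R)]\Big\},\qquad
\psi(u)=\min_{n\le R\le\infty}\Big\{\frac nR+(pu\wedge1)(u\wedge R)\Big\}.$$
Both are nondecreasing, and multiplying the argument by $c\ge1$ multiplies them by at most $c^2$. Moreover,
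$$\psi(1)=p,\qquad\psi(u)=\beta(u)\ \text{ for }u\le1/p,\qquad u\wedge n\le\psi(u)\le2(u\wedge n)\ \text{ for }u\ge1/p.\tag{3}$$
The quantity
$$A=\mathbb E[T\psi(T)]\ge p$$
will be the price of sending one packet.

**Lemma 1.** Let $1\le h\le M$ be an integer, let $Y\in\{1,2,\dots,\infty\}$ be independent of the source, and fix states $m_1,\dots,m_h$. Suppose that $\hat X_t=m_t$ whenever $1\le t\le h$ and $t<Z+Y$. Then
$$\sum_{t=1}^h\mathbb E\Delta_t\gtrsim h\,\beta(Y\wedge h).$$

*Proof.* We compare the source paths having no change with those having one change. See Appendix A. ∎

**Lemma 2.** Every scheme with rate $r$ has the following properties.

1. If $r>0$, then $r\mu\le1$ and $\bar\Delta\gtrsim rA$.
2. If $1\le h\le M$ is an integer and $rh\le1/8$, then $\bar\Delta\gtrsim\beta(T\wedge h)$.
3. If $r\varphi\le p/64$, then $\bar\Delta\gtrsim\min\{n,1/(r\varphi)\}$.

*Proof.* The first part charges each packet for its transmission time, and the other two charge for silence. See Appendix B. ∎

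### B. Performance of Heartbeat Schemes

Let the estimates be $\hat X_t=m_t$, and let $T$ be independent of the source and of $m$. For $H\in\{0,1,\dots,\infty\}$, define
$$C(H,m)=\mathbb E\sum_{t<(Z\wedge H)+T}\Delta_t,\qquad L(H)=\mathbb E[Z\wedge H]+\mu .$$
These are the expected local cost and length of a cycle that begins with a correct sample. Let $C'(m)$ be the largest expected local cost of $[0,T)$ over initial source states $x\ne0$. It bounds the expected local cost of a cycle that begins with a wrong sample.

**Lemma 3.** Suppose $p\mu\le1$. There is an absolute constant $c_0$ such that every heartbeat scheme satisfies, for $0<\delta\le1$,
$$\bar\Delta\le\frac{(1+\delta)\,C(H,m)+c_0\delta^{-1}p\mu\,C'(m)}{\varphi\,\mathbb E[Z\wedge H]} .$$

*Proof.* The main step is to control error runs that span several cycles. See Appendix C. ∎

We now construct a schedule for a finite $H$ and a parameter $R\in[n,\infty]$. Independently for each $s\ge1$, let $m_s$ be uniform on $\mathbb Z_N$ with probability
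$$\varepsilon(s)=\tfrac12\min\big\{1,\ n/R+\psi(s)\mathbb 1\{s\ge2H\}\big\},\tag{4}$$
and let $m_s=0$ otherwise. The receiver thus probes at a background rate, and more often once a delivery is overdue.

**Lemma 4.** Suppose $p\mu\le1$ and $\mu\le H<\infty$. Put $T'=T\wedge4H$ and
$$B=p\,\mathbb E\Big[(H+T')\sum_{v=1}^{T'}(v\wedge4R)\Big].$$
For $0<\delta\le1$, the schedule (4) satisfies
$$C(H,m)\le(1+\delta)B+O(\delta^{-1})\,(Hn/R+A),\qquad p\mu\,C'(m)\lesssim B+A .$$

*Proof.* We cut the cycle at the first source change and at slot $4H$. See Appendix D. ∎

### C. Minimum Expected AoII

**Theorem 1.** For every $N\ge2$, every $p\in(0,1/2]$ and every delay distribution,
$$\Delta^*\asymp\min\{n,\Phi_1,\Phi_2\}$$
with absolute constants, where
$$\Phi_1=\inf_{\mu\le H\le1/p}\Big\{\frac AH+\beta(T\wedge H)\Big\},\qquad
\Phi_2=\inf_{\max\{\mu,1/p\}\le H<\infty}\Big\{\frac AH+\frac H\varphi\Big\}.$$
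Here $H$ is real, and an infimum over an empty set is infinite.

*Proof.* The lower bound follows from Lemma 2 with $H=1/r$. Each of the three terms is achieved by its own scheme. See Appendix E. ∎

**Remark 2.** The term $n$ corresponds to blind guessing and $\Phi_1$ to a heartbeat scheme. The term $\Phi_2$ corresponds to waiting $H$ slots after every delivery, even if the source changes. It is the counterpart of the benefit of waiting known for the Age of Information [13], and it matters only when $n>1/p$.

### D. Asymptotic Optimality

We next remove the constant factor for slowly changing sources. Define
$$\Theta=\inf_{H,m}\frac{C(H,m)}{L(H)},\qquad V(x)=\sum_{1\le v\le x}v\Pr(T\ge v).$$
The infimum is over integers $H\ge0$ and deterministic schedules with $m_0=0$. For an integer $h$, we have $V(h)=\mathbb E\,\Gamma(T\wedge h)$.

A general transmitter may withhold a source change and let the receiver infer it from silence. The next lemma limits what this can gain.

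**Lemma 5.** Let $\mu<\infty$, $\theta\ge0$ and $g=\theta/\varphi\le1/4$. Suppose that
$$(1-4g)\,C(H,m)-g-2g^2/p\ \ge\ \theta L(H)\tag{5}$$
for every pair $(H,m)$ in the definition of $\Theta$. Then $\Delta^*\ge\theta$.

*Proof.* As in [14], we pass to a stopping problem for one packet. We then bound the value of waiting beyond the first change. See Appendix F. ∎

**Lemma 6.** For an integer $h\ge1$, let $Q=p(1-p)^hV(h)$. Every scheme has $\bar\Delta\ge Q/(1+2ph^3)$. Every holding scheme has $\bar\Delta\ge Q/(1+2Q)$.

*Proof.* We condition on the time of the latest source change. See Appendix G. ∎

Recall that $V$ is *slowly varying* if $V(cx)/V(x)\to1$ as $x\to\infty$ for every $c>0$. This holds in particular when $\mathbb ET^2<\infty$.

**Theorem 2.** Fix $N$ and a delay distribution with $\mu<\infty$, and let $p\to0$. There are heartbeat schemes with deterministic schedules for which $\bar\Delta=(1+o(1))\Delta^*$. More precisely:

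1. If $\mathbb ET^2=\infty$, then $\Delta^*\sim\Theta$.
2. If $V$ is slowly varying, then $\Delta^*\sim p\,V(p^{-1/3})$, and one may take $H=\lceil p^{-1/3}\rceil$.
3. If $V$ is slowly varying, the infimum of $\bar\Delta$ over holding schemes is asymptotic to $p\,V(1/p)$, and so is the expected AoII of the policy $\tau=1$.

*Proof.* The lower bounds come from Lemmas 5 and 6, and the upper bounds from Lemmas 3 and 4. See Appendix H. ∎

**Corollary 1.** In the setting of Theorem 2, if $\mathbb ET^2<\infty$, then $\Delta^*\sim p\,\mathbb E[T(T+1)]/2$, and the policy $\tau=1$ is asymptotically optimal among all schemes.

*Proof.* Apply parts 2 and 3, noting that $V(x)\to\mathbb E[T(T+1)]/2$. ∎

## IV. Results under Zipf Delay

We now consider the Zipf family used in [3], with a long tail.

**Theorem 3.** Fix $N$ and $2<a<3$. Let $p_t\propto t^{-a}$ for $1\le t\le t_{max}$, where $1/p\le t_{max}\le\infty$. As $p\to0$, the following hold.

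1. The infimum of $\bar\Delta$ over holding schemes is $\asymp p^{a-2}$.
2. The infimum over change-driven schemes, with arbitrary receivers, is $\asymp p^{1/(4-a)}$.
3. The infimum over all schemes is
$$\Delta^*\asymp\begin{cases}p^{\,1-(3-a)^2/(4-a)}, & 2<a<5/2,\\ p^{5/6}\ln^{1/3}(1/p), & a=5/2,\\ p^{a/3}, & 5/2<a<3.\end{cases}$$
4. Every family of schemes with $\bar\Delta=O(\Delta^*)$ has $r/p\to\infty$.

The constants in parts 1 to 3 depend only on $N$ and $a$. The orders in parts 2 and 3 are each polynomially smaller than the preceding one.

*Proof.* We evaluate $A$ and $\beta$ and apply the results of Section III. See Appendix I. ∎

For example, at $a=5/2$ the three orders are $p^{1/2}$, $p^{2/3}$ and $p^{5/6}\ln^{1/3}(1/p)$. Packets preceded by a source change since the previous packet have rate at most $p$. By part 4, they form a vanishing fraction of the packets of any order-optimal scheme.

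At the boundary exponent, the gain over holding schemes is an exact constant.

**Corollary 2.** Fix $N$ and let $p_t=t^{-3}/\zeta(3)$ for all $t\ge1$. As $p\to0$,
$$\Delta^*\sim\frac{p\ln(1/p)}{6\zeta(3)},$$
and the infimum over holding schemes is asymptotic to $3\Delta^*$.

*Proof.* Here $V(x)\sim\ln x/(2\zeta(3))$, so parts 2 and 3 of Theorem 2 apply. ∎

## V. Conclusion

For symmetric Markov sources and non-preemptive channels with i.i.d. delays, we determined the minimum expected AoII up to absolute constants. For slowly changing sources and delays with finite mean, we showed that the threshold policy with an added timer and a probing receiver is asymptotically optimal. With finite delay variance, neither addition is needed to first order. For Zipf delays with $2<a<3$, both are needed to reach the optimal order.

The constants in Theorem 1 are not optimized, and $\Theta$ is in general a variational expression. The benefit of probing relies on the defining property of AoII that one correct slot resets the age. Preemption, timeouts, nonlinear penalties and asymmetric sources are not covered.

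## Appendix A: Proof of Lemma 1

Replacing $Y$ by $Y\wedge h$, we may assume $Y\le h$. Let $j=\#\{t\le h:m_t\ne0\}$ and $R=nh/j\in[n,\infty]$. For $x\ne0$, let $d_t(x)$ be the distance from $t$ to the last $t'\le t$ with $m_{t'}=x$, or $\infty$ if there is none.

With probability at least $1/4$, the source does not change in $[1,h]$, and there are then $j$ errors. For each $v\le t$ and $x\ne0$, with probability at least $p/(4n)$ its only change in $[1,h]$ is to $x$ in slot $t-v+1$. If in addition $Y\ge v$, then $\Delta_t\ge v\wedge d_t(x)$. For fixed $t$, all these events are disjoint. Hence
$$\sum_{t=1}^h\mathbb E\Delta_t\ge\frac{hn}{4R}+\frac p{4n}\sum_{t=1}^h\sum_{x\ne0}\mathbb E\sum_{v=1}^{t\wedge Y}\big(v\wedge d_t(x)\big).\tag{6}$$

If $R<4$, then $\beta(Y)\le n/R+phR\le17n/R$, and the first term of (6) suffices.

Otherwise, let $R'=\lfloor R/4\rfloor\ge R/8$. Each nonzero $m_{t'}$ accounts for at most $R'$ pairs $(t,x)$ with $d_t(x)<R'$, so there are at most $nh/4$ such pairs. Thus at least $nh/4$ pairs have both $t>h/2$ and $d_t(x)\ge R'$. For these pairs, with $y=t\wedge Y\ge Y/2$,
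$$\sum_{v=1}^{y}(v\wedge R')\ge\tfrac12y(y\wedge R')\ge\tfrac1{32}Y(Y\wedge R).$$
So (6) is at least $h\big(n/R+p\,\mathbb E[Y(Y\wedge R)]\big)/512\ge h\beta(Y)/512$. ∎

## Appendix B: Proof of Lemma 2

Time averages are taken along a sequence of horizons that defines $r$. We use two facts about the source.

- **(F1)** Given $\mathcal F_k$, any $\mathcal F_k$-measurable guess of $X_{k+M}$ is wrong with probability at least $1/8$. Indeed, by (2), no change and exactly one change each have at least this probability.
- **(F2)** Given $\mathcal F_{v-1}$ and the event that the last change up to slot $t$ occurs in slot $v$, the state $X_t$ is uniform on $n$ values.

**Part 1.** We first show that, if the initial state and $\hat X_1,\dots,\hat X_u$ are fixed in advance, then
$$\sum_{t=1}^u\mathbb E\Delta_t\gtrsim u\psi(u).\tag{7}$$
For $u\le8M$, this follows from Lemma 1 with $h=u\wedge M$ and $Y=\infty$.

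For $u>8M$, we have $pu>4$. Let $t>u/2$ and $\ell=\lfloor(u\wedge n)/4\rfloor$. By (F1), $\mathbb E\Delta_t\ge1/8$. By (F2), the probability of a correct slot in $(t-\ell,t]$ is at most
$$(1-p)^{t-\ell}+\ell/n\le e^{-1}+1/4<2/3 .$$
Thus $\mathbb E\Delta_t\ge\max\{1/8,\ell/3\}\gtrsim u\wedge n$, and (3) gives (7).

In the slots $(S_i,D_i]$, the estimates are determined by $\mathcal F_{S_i}$. These intervals are disjoint, and $T_i$ is independent of $S_i$. Fix $u$ and apply (7) to the packets with $S_i<K-u$ and $T_i\le u$. This gives $\bar\Delta\gtrsim r\,\mathbb E[T\psi(T);T\le u]$. Also, $\sum_{i:S_i<K}(T_i\wedge u)\le K+u$ gives $r\,\mathbb E[T\wedge u]\le1$. Letting $u\to\infty$ proves part 1.

**Part 2.** Divide time into blocks $(k,k+h]$. Call a block *quiet* if no packet would start in it were the source to stay constant throughout it. This event is $\mathcal F_k$-measurable.

A block that is not quiet contains a start with conditional probability at least $1/4$. The expected fraction of such blocks is therefore at most $4rh\le1/2$ in the limit.

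In a quiet block, causality implies that no packet starts before the first source change in the block. Given $\mathcal F_k$, Lemma 1 therefore applies, with the silent sequence as $m$ and the delay of the next packet as $Y$. Each quiet block has conditional expected cost $\gtrsim h\beta(T\wedge h)$, which proves part 2.

**Part 3.** The estimate $\hat X_t$ follows the silent sequence from $t-M$ unless a packet started in $(t-M,t]$ has delay at most $M$. By (F1) and $\Pr(T\le M)\le4\varphi$,
$$\bar\Delta\ge\tfrac18-rM\Pr(T\le M)\ge\tfrac1{16}.$$

Say that packet $i$ *informs* slot $t$ if $D_i\le t$ and the source does not change in $(S_i,t]$. The slots informed by one packet form an interval. It is nonempty with probability $\varphi$, and then has mean length $1/p$.

Suppose slot $t$ is uninformed and the last change up to $t$ occurs in slot $v$. Then $\hat X_t$ follows the silent sequence from $v-1$. By (F2), slot $t$ is both correct and uninformed with probability at most $1/n+(1-p)^t$.

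Let $\ell=\lfloor\min\{n,1/(r\varphi)\}/4\rfloor$. Averaged over $t$, the probability that $(t-\ell,t]$ contains a correct slot is at most
$$\ell/n+r\varphi(\ell+1/p)\le\tfrac14+\tfrac14+\tfrac1{64}.$$
Hence $\bar\Delta\ge\max\{1/16,\ell/3\}$, which proves part 3. ∎

## Appendix C: Proof of Lemma 3

Write $C=C(H,m)$ and $C'=C'(m)$, and assume both are finite. Call cycle $i$ *clean* if the sample delivered at $D_i$ equals $X_{D_i}$, and *dirty* otherwise. By symmetry, a clean cycle has expected local cost $C$. A dirty cycle starts a packet at once and has expected local cost at most $C'$.

Since $m_0=0$, a clean cycle begins with a correct slot. Every error run therefore consists of at most one piece in a clean cycle, followed by pieces in consecutive dirty cycles.

For a dirty cycle $i$, let $G_i\ge1$ be the number of consecutive dirty cycles beginning with $i$. The dirty pieces of one run, with lengths $\ell_i$, have distinct values of $G_i$. By the Cauchy–Schwarz inequality,
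$$\Gamma\Big(\sum_i\ell_i\Big)\le\Big(\sum_i\ell_i\Big)^2\le\frac{\pi^2}6\sum_iG_i^2\ell_i^2\le4\sum_iG_i^2\,\Gamma(\ell_i).$$
By (1), the total AoII is thus at most a weighted sum of local costs. The weight is $1+\delta$ for a clean cycle and $8G_i^2/\delta$ for a dirty cycle $i$.

The history through $D_{i+1}$ determines the local cost of cycle $i$. Given this history, each of the packets $i+2,i+3,\dots$ is fresh with conditional probability $\varphi\ge1/4$, and a fresh packet $j$ makes cycle $j$ clean. Hence the conditional mean of $G_i^2$ is bounded by an absolute constant.

Given the history through $D_{i-1}$, cycle $i$ is dirty with probability at most $1-\varphi\le p\mu$. With $\nu_K=\sum_{i\ge1}\Pr(D_{i-1}<K)$, it follows that
$$\sum_{k<K}\mathbb E\Delta_k\le(\nu_K+1)\big[(1+\delta)C+c_0\delta^{-1}p\mu C'\big].$$

Finally, let $W_i=S_{i+1}-D_i$ and fix $u<\infty$. On every path,
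$$\sum_{i\ge1}\mathbb 1\{D_{i-1}<K\}(W_i\wedge u)\le K+2u .$$
Given the history through $D_{i-1}$, the mean of $W_i\wedge u$ is at least $\varphi\,\mathbb E[Z\wedge H\wedge u]$. Letting $K\to\infty$ and then $u\to\infty$ gives $\limsup\nu_K/K\le1/(\varphi\,\mathbb E[Z\wedge H])$. ∎

## Appendix D: Proof of Lemma 4

Condition on the source and on $T$. The estimates in different slots are then independent, and slot $s\ge1$ is correct with probability at least $\varepsilon(s)/N\ge1/(4R)$. We will use
$$\sum_{s\ge1}\psi(s)\Pr(2T>s)\le\mathbb E[2T\psi(2T)]\le8A.\tag{8}$$
Note that a slot $s\ge2H$ belongs to the cycle only if $2T>s$.

Split a clean cycle into the slots before $Z$, the slots in $[Z,4H)$, and the slots from $\max\{Z,4H\}$ on. Let $C_1,C_2,C_3$ be their expected local costs. Applying (1) twice gives
$$C(H,m)\le(1+\delta)C_2+4\delta^{-1}(C_1+C_3).$$

*First interval.* Errors occur only at probes. Since $\varepsilon\le1/2$, the mean age in slot $s$ is at most $2\varepsilon(s)$. By (8),
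$$C_1\le(H+\mu)n/R+8A\le2Hn/R+8A .$$

*Second interval.* It has at most $T'$ slots. It is nonempty only if $Z\le H+T'$, which given $T$ has probability at most $p(H+T')$. The mean age in its $v$th slot is at most $v\wedge4R$. Hence $C_2\le B$.

*Third interval.* Let $s\ge4H$, and let $R_s$ attain the minimum defining $\psi(s)$. Then $n/R_s\le\min\{1,\psi(s)\}$. For $s/2\le s'\le s$, we have $s'\ge2H$ and $\psi(s')\ge\psi(s)/4$. So $\varepsilon(s')\ge n/(8R_s)$, and slot $s'$ is correct with probability at least $1/(16R_s)$.

The local age in slot $s$ is at most $s$, hence at most twice its truncation at $\lceil s/2\rceil$. Its mean is therefore at most $32(s\wedge R_s)$. Slot $s$ lies in the third interval only if $Z\le s$ and $2T>s$. By (8),
$$C_3\le32\sum_{s\ge4H}(ps\wedge1)(s\wedge R_s)\Pr(2T>s)\le256A .$$
This proves the first claim.

For a dirty cycle, split $[0,T)$ at $4H$. The same age bounds apply, with one extra slot because there is no probe at $s=0$. Thus
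$$C'(m)\lesssim\mathbb E\sum_{v=1}^{T'}(v\wedge4R)+\sum_{s\ge4H}(s\wedge R_s)\Pr(T>s).$$
Multiply by $p\mu$. Use $p\mu\le pH$ in the first term, and $p\mu\le ps\wedge1$ with (8) in the second. This gives $p\mu C'(m)\lesssim B+A$. ∎

## Appendix E: Proof of Theorem 1

**Lower bound.** If $r=0$, part 3 of Lemma 2 gives $\bar\Delta\gtrsim n$. Otherwise let $H=1/r$. By part 1, $H\ge\mu$ and $\bar\Delta\gtrsim A/H$. We distinguish three cases.

- *Case $\varphi/H\le p/64$.* Then $H>1/p$, since otherwise $p\mu\le1$ and (2) would give $\varphi/H\ge p/4$. By part 3,
$$\bar\Delta\gtrsim A/H+\min\{n,H/\varphi\}\ge\min\{n,\Phi_2\}.\tag{9}$$

- *Case $\varphi/H>p/64$ and $\mu>1/p$.* Then $1/p<\mu\le H<64/p$ and $\varphi>1/64$. Since $\mathbb E[T;T\ge\mu/2]\ge\mu/2$, we have $A\ge(\mu/2)\psi(\mu/2)\gtrsim\mu(\mu\wedge n)$. Thus $A/H\gtrsim\min\{n,H/\varphi\}$, and (9) holds again.

- *Case $\varphi/H>p/64$ and $\mu\le1/p$.* Let $H'=H\wedge(1/p)\in[\mu,1/p]$. Since $H<64/p$, we have $A/H'\lesssim A/H$. If $H\ge8$, part 2 with $h=\lfloor H/8\rfloor\wedge M\ge H'/16$ gives $\bar\Delta\gtrsim\beta(T\wedge H')$. If $H<8$, then $\beta(T\wedge H')\le64p\lesssim A/H$. Either way, $\bar\Delta\gtrsim\Phi_1$.

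**Achieving $n$.** Independent uniform guesses give $\bar\Delta=\sum_{v\ge1}(1-1/N)^v=n$.

**Achieving $\Phi_1$.** Take $H_0\in[\mu,1/p]$ and $H=\lceil H_0\rceil\le2H_0$. Use the schedule (4), with $R$ attaining $\beta(T\wedge H)$. Then $B+Hn/R\lesssim H\beta(T\wedge H)$. Also, $\varphi\ge1/4$ and $\mathbb E[Z\wedge H]\ge H(1-p)^{H-1}\ge H/4$. Lemmas 3 and 4 with $\delta=1$ give
$$\bar\Delta\lesssim A/H_0+\beta(T\wedge H_0).$$

**Achieving $\Phi_2$.** At the cost of a factor 2, take an integer $H\ge\max\{\mu,1/p\}$. The transmitter waits exactly $H$ slots after each delivery and then sends the current state. The receiver outputs the sample in its delivery slot and guesses independently and uniformly in all other slots.

Let $F_j$ be the number of consecutive errors starting at slot $j$. Then $\sum_{k<K}\Delta_k\le\sum_{j<K}F_j$.

Suppose $j$ lies in cycle $i$, which has length $\ell=H+T_{i+1}$. Given $\ell$, the part of $F_j$ inside the cycle has mean at most $\ell\wedge N$. The rest is at most the time from $D_{i+1}$ to the delivery of the first fresh packet with index at least $i+2$. This time is independent of cycle $i$ and has mean $(H+\mu)/\varphi$ by Wald's identity. The expected sum of $F_j$ over a cycle is therefore at most
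$$\mathbb E[\ell(\ell\wedge N)]+(H+\mu)^2/\varphi\ \lesssim\ \mathbb E[T(T\wedge n)]+H^2/\varphi .$$
By (3), $\mathbb E[T(T\wedge n)]\le\mu/p+A\le H^2+A$. At most $K/H+1$ cycles begin before $K$, so $\bar\Delta\lesssim A/H+H/\varphi$. ∎

## Appendix F: Proof of Lemma 5

Fix a deterministic schedule $m$ with $m_0=0$, and let $\hat X_t=m_t$. Let $W\ge0$ be a bounded stopping time of the source, and let $T$ be independent of the source. Steps 1 and 2 show that
$$\mathbb E\sum_{t<W+T}(\Delta_t-\theta)\ge0,\tag{10}$$
and Step 3 deduces the lemma.

**Step 1: a stopping bound.** Fix a sequence of states $(y_u)$. Let $U_s(x)\ge0$ be the supremum, over bounded stopping times $\sigma\ge s$, of
$$\mathbb E\Big[\sum_{s\le u<\sigma}\big(g-\mathbb 1\{X_u\ne y_u\}\big)\,\Big|\,X_s=x\Big].$$
With $\lambda=1-pN/n\in[0,1)$, the finite-horizon versions of $U$ satisfy
$$U_s(x)=\Big(g-\mathbb 1\{x\ne y_s\}+\lambda U_{s+1}(x)+\frac pn\sum_{x'}U_{s+1}(x')\Big)^+ .$$
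If $\sum_xU_{s+1}(x)\le g/p$, then
$$U_s(x)\le\big(\lambda U_{s+1}(x)+gN/n-\mathbb 1\{x\ne y_s\}\big)^+.\tag{11}$$
Since $gN/n\le1/2$, summing (11) gives $\sum_xU_s(x)\le\lambda g/p+gN/n=g/p$. By backward induction and a monotone limit in the horizon, this bound and (11) hold for all $s$.

Put $b_s=\sum_{x\ne0}U_s(x)\le g/p$. If $y_s=0$, then (11) gives $b_s\le b_{s+1}-\frac12\mathbb 1\{b_s>0\}$. If $y_s\ne0$, it gives $b_s\le b_{s+1}+\frac12$. In both cases,
$$\mathbb 1\{b_s>0\}\le2(b_{s+1}-b_s)+2\cdot\mathbb 1\{y_s\ne0\}.$$
For any finite $H$, summation by parts gives $\sum_{1\le s<H}(1-p)^{s-1}(b_{s+1}-b_s)\le g/p$. Using $b_s\le(g/p)\mathbb 1\{b_s>0\}$ and treating $s=H$ separately, we obtain
$$\sum_{s=1}^H(1-p)^{s-1}b_s\le\frac gp\Big[1+\frac{2g}p+2\sum_{1\le s<H}(1-p)^{s-1}\mathbb 1\{y_s\ne0\}\Big].\tag{12}$$

**Step 2: proof of (10).** Let $H$ be the value of $W$ on the source path that never changes. Then $W\wedge Z=H\wedge Z$, and $W>Z$ is possible only if $Z\le H$. We may assume that $C=C(H,m)$ is finite. The left side of (10) equals
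$$C-\theta L(H)+\mathbb E\sum_{Z\le u<W}(\Delta_{u+T}-\theta).\tag{13}$$

Let $w_t=p_t(1-p)^t$, so that $\sum_tw_t=\varphi$. Keeping only the paths with no change in $(u,u+T]$ gives
$$\mathbb E[\Delta_{u+T}-\theta\mid X_0,\dots,X_u]\ge-\sum_tw_t\big(g-\mathbb 1\{X_u\ne m_{u+t}\}\big).$$
The event $\{Z\le u<W\}$ is determined by $X_0,\dots,X_u$. Condition on $Z=s\le H$ and $X_s=x\ne0$, which has probability $(1-p)^{s-1}p/n$. The last term of (13) is then at least
$$-\sum_tw_t\,\frac pn\sum_{s=1}^H(1-p)^{s-1}b_s^{(t)},$$
where $b^{(t)}_s$ is the quantity of Step 1 for $y_u=m_{u+t}$.

If $T=t$, $s<H$ and $Z>s+t$, then slot $s+t$ is counted in $C$. It is an error when $m_{s+t}\ne0$. Hence
$$\sum_tw_t\sum_{1\le s<H}(1-p)^{s-1}\mathbb 1\{m_{s+t}\ne0\}\le\frac C{1-p}\le2C .$$
By (12), the last term of (13) is at least $-g(1+2g/p+4C)$. Now (5) implies (10).

**Step 3: from cycles to averages.** Take a scheme with $\bar\Delta<\infty$ and a horizon $K$. Modify the scheme from slot $K$ on, so that the transmitter sends whenever the channel is idle and the receiver makes independent uniform guesses, which we add to the seed. The AoII before slot $K$ is unchanged.

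Consider a cycle with $D_i<K$. Condition on the seed, the source up to $D_i$, and $T_1,\dots,T_i$. The estimates in the cycle then follow a fixed sequence, and $S_{i+1}-D_i$ is a bounded stopping time. Making the first estimate correct can only lower the cost. So (10) applies after relabeling the states. These cycles cover $[0,K)$, and their total expected AoII is therefore at least $\theta K$.

They extend beyond slot $K-1$ by at most $\max_{i\le K}T_i$ slots. This maximum has mean $o(K)$ because $\mu<\infty$. Under uniform guessing, the extra slots contribute at most
$$n\,\mathbb E\max_{i\le K}T_i+n\,\mathbb E\Delta_{K-1}.$$
Since $\Delta_{K-1}^2\le2\sum_{k<K}\Delta_k$, we have $\mathbb E\Delta_{K-1}=O(\sqrt K)$. Thus $\sum_{k<K}\mathbb E\Delta_k\ge\theta K-o(K)$. ∎

## Appendix G: Proof of Lemma 6

Fix $t\ge h$ and $1\le v\le h$, and put $k=t-v$. Let $E_{t,v}\in\mathcal F_k$ be the event that the silent sequence from $k$ differs from $X_k$ somewhere in $(k,t]$. Let $Y$ be the delay of the first packet started after $k$. If $Y\ge v$, the estimates in $(k,t]$ follow the silent sequence.

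Suppose that $E_{t,v}$ fails, $Y\ge v$, and the last change up to $t$ occurs in slot $k+1$. Then $\Delta_t\ge v$. These events are disjoint for different $v$, so
$$\mathbb E\Delta_t\ge\sum_{v=1}^hv\,p(1-p)^{v-1}\Pr(T\ge v)\big(1-\Pr(E_{t,v})\big).\tag{14}$$

Suppose instead that $E_{t,v}$ holds, $Y\ge v$, and the source does not change in $(k,t]$. Then this interval contains an error, so
$$\Pr(E_{t,v})\Pr(T\ge v)(1-p)^v\le\sum_{k<j\le t}\mathbb E\Delta_j .$$
Substituting in (14) and averaging over $t$ gives $\bar\Delta+2ph^3\bar\Delta\ge Q$. This is the first claim.

For a holding scheme, $E_{t,v}$ implies that $\hat X_k\ne X_k$, or that a packet with $S_i\le k<D_i$ has $X_{S_i}\ne X_k$. The second event is no more likely than the first. Indeed, given $\mathcal F_{S_i}$ and $S_i\le k<D_i$, the estimate $\hat X_k$ is fixed, while $X_{S_i}$ is a most likely value of $X_k$ because $p\le1/2$.

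Hence $\Pr(E_{t,v})\le2\mathbb E\Delta_k$. Averaging (14) gives $\bar\Delta\ge Q'/(1+2Q')$, where $Q'=\sum_{v\le h}vp(1-p)^{v-1}\Pr(T\ge v)\ge Q$. The second claim follows. ∎

## Appendix H: Proof of Theorem 2

**A sharp form of Lemma 3.** Consider deterministic pairs $(H,m)$, depending on $p$, with $C=C(H,m)<\infty$, $H\to\infty$ and $C/p\to\infty$. We claim that their heartbeat schemes satisfy
$$\bar\Delta\le(1+o(1))\,C/L(H).\tag{15}$$

Let $f_s(x)$ be the expected local cost of $[s,s+T)$ when $X_s=x$ and the estimates are $m$. Let $1\le h\le H\wedge M$. Conditioning on the first change gives
$$C\ge\frac p{4n}\sum_{s=1}^h\sum_{x\ne0}f_s(x).$$
So some $s\in[1,h]$ has $f_s(x)\le4nC/(ph)$ for all $x\ne0$. The event $Z>s$ shows that $C\ge f_s(0)/4$, so the same bound holds for $x=0$.

Cover $[0,T)$ by $[0,s)$ and $[s,s+T)$, and apply (1). This gives $C'(m)\le2h^2+8nC/(ph)$, and hence
$$p\mu C'(m)\le2p\mu h^2+8n\mu C/h .$$
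The right side is $o(C)$ if $h\to\infty$ slowly enough. Also, $\varphi\to1$ and $\mathbb E[Z\wedge H]\sim L(H)$. Lemma 3 with an arbitrary fixed $\delta$ now proves (15).

**Part 1.** For fixed $u$, we have $\psi(u)=pu^2$ when $p$ is small, and always $\psi\le N$. So $A\to0$ by dominated convergence, and $A/p\to\infty$ by Fatou's lemma.

Fix $b>0$ and let $H=b\sqrt{A/p}$, which lies in $[\mu,1/p]$ for small $p$. Since $\mu<\infty$, we have $\mathbb E(T\wedge H)^2=o(H)$. Theorem 1 gives
$$\Delta^*\lesssim A/H+p\,\mathbb E(T\wedge H)^2=\sqrt{pA}\,\big(1/b+o(1)\big).$$
As $b$ is arbitrary,
$$\Delta^*=o(\sqrt{pA}).\tag{16}$$

Next, apply (7) to the $T-1$ slots that follow slot $Z\wedge H$. Uniformly in $(H,m)$ and for small $p$,
$$C(H,m)\gtrsim\mathbb E[T\psi(T);T\ge2]\ge A-p\gtrsim A.\tag{17}$$

Fix $0<\delta<1/2$, and let $\theta=(1-\delta)\min\{\Theta,2\Delta^*\}$. By (16), $g=\theta/\varphi$ satisfies $g\to0$ and $g+g^2/p=o(A)$. By (17), the left side of (5) is $(1-o(1))C(H,m)$, uniformly in $(H,m)$. The right side is at most $(1-\delta)C(H,m)$.

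Lemma 5 therefore gives $\Delta^*\ge\theta$ for small $p$. Since $\Delta^*>0$ and $2(1-\delta)>1$, this means that $\Delta^*\ge(1-\delta)\Theta$.

Conversely, $\Theta>0$ by (17), so we may choose $(H,m)$ with $C/L(H)\le(1+p)\Theta$. By (17), $C/p\to\infty$. Since $\Theta=o(\sqrt{pA})$, we also have $L(H)\ge C/(2\Theta)\to\infty$, so $H\to\infty$. Now (15) gives $\bar\Delta\le(1+o(1))\Theta$.

**Part 2.** Lemma 6 with $h=\lceil\delta p^{-1/3}\rceil$ gives
$$\Delta^*\ge(1-o(1))\,\frac{pV(p^{-1/3})}{1+2\delta^3}$$
for every $\delta>0$. This proves the lower bound.

For the upper bound, the inequality $V(v)-V(v/2)\ge v^2\Pr(T\ge v)/4$ shows that
$$v^2\Pr(T\ge v)=o(V(v)).\tag{18}$$
We also use Karamata's theorem [15]: if $V$ is slowly varying and $\gamma>1$, then $\sum_{v>x}v^{-\gamma}V(v)\sim x^{1-\gamma}V(x)/(\gamma-1)$.

Let $H=\lceil p^{-1/3}\rceil$. Taking $R=\infty$ or $R=n/\sqrt{pv\wedge1}$ shows that $\psi(v)\le\min\{pv^2,N\sqrt{pv}\}$. Since $u\psi(u)\lesssim\sum_{v\le u}\psi(v)$, we obtain from (18)
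$$A\lesssim p\sum_{v\le H}v^2\Pr(T\ge v)+\sqrt p\sum_{v>H}\sqrt v\,\Pr(T\ge v)=o\big(pHV(H)\big).$$
Likewise, $\mathbb E(T\wedge4H)^3=o(HV(H))$.

Use the schedule (4) with $R=\infty$. Then $B\le pHV(4H)+p\,\mathbb E(T\wedge4H)^3$, and Lemma 4 gives $C(H,m)\le(1+o(1))pHV(H)$. Some realization of the schedule satisfies the same bound. It has $m_s=0$ for $s<2H$, so its cost is at least $\Pr(Z\le H)\sim pH$. Thus (15) applies. Since $L(H)\sim H$, we get $\bar\Delta\le(1+o(1))pV(H)$.

Parts 1 and 2 together cover every distribution with finite mean, which proves the first assertion of the theorem.

**Part 3.** Apply Lemma 6 with $h=\lceil\delta/p\rceil$. Since $pV(h)\to0$, every holding scheme has $\bar\Delta\ge(1-o(1))e^{-\delta}pV(1/p)$, for every $\delta>0$.

Now take $H=\infty$ and $m\equiv0$. Within a cycle, errors occur only during the transmission, and an error ends by itself with probability $p/n$ per slot. So both $C$ and $C'$ are at most $\sum_v(v\wedge n/p)\Pr(T\ge v)$. Lemma 3 gives
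$$\bar\Delta\le(1+o(1))\,p\sum_{v\ge1}\Big(v\wedge\frac np\Big)\Pr(T\ge v).\tag{19}$$
This step uses only $p\mu\to0$. By (18) and Karamata's theorem, the sum is $(1+o(1))V(1/p)$. ∎

## Appendix I: Proof of Theorem 3

We have $\mu\asymp1$. For $1\le x\le1/p$, direct summation gives
$$V(x)\asymp\mathbb E(T\wedge x)^2\asymp\mathbb E[T(T\wedge x)]\asymp x^{3-a}.$$
For $1\le H\le1/p$, it follows that
$$\beta(T\wedge H)\asymp\min_{R\ge n}\Big\{\frac nR+p(H\wedge R)^{3-a}\Big\}\asymp\min\{pH^{3-a},\,p^{1/(4-a)}\}.\tag{20}$$

**Part 1.** Lemma 6 with $h=M$ gives the lower bound, and (19) gives the upper bound.

**Part 2.** A change-driven scheme has $r\le p$. Part 2 of Lemma 2 with $h=\lfloor1/(8p)\rfloor$, together with (20), gives
$$\bar\Delta\gtrsim\min\{p^{a-2},p^{1/(4-a)}\}.$$
The second term is polynomially smaller than the first, because $(a-2)(4-a)=1-(3-a)^2<1$.

For the upper bound, take $H=\infty$, which makes the scheme change-driven. Probe with the constant probability $n/(2R)$ at every $s\ge1$. Split a clean cycle at $Z$ and use the age bounds for the first two intervals in Appendix D. This gives
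$$C\lesssim\frac n{pR}+\mathbb E[T(T\wedge R)],\qquad C'\lesssim\mathbb E[T(T\wedge R)].$$
Lemma 3 with $R=p^{-1/(4-a)}$ yields $\bar\Delta\lesssim p^{1/(4-a)}$.

**Part 3.** For fixed $N$ and $u\ge1$, minimizing over $R$ gives $\psi(u)\asymp\min\{pu^2,\sqrt{pu},1\}$. Hence
$$A\asymp p\sum_{t\le p^{-1/3}}t^{3-a}+\sqrt p\sum_{p^{-1/3}<t\le1/p}t^{3/2-a}+\sum_{1/p<t\le t_{max}}t^{1-a},$$
that is,
$$A\asymp\begin{cases}p^{a-2}, & a<5/2,\\ \sqrt p\,\ln(1/p), & a=5/2,\\ p^{(a-1)/3}, & a>5/2.\end{cases}\tag{21}$$

The terms $A/H$ and $pH^{3-a}$ are equal at $H^*=(A/p)^{1/(4-a)}$. We have $H^*\to\infty$ and $H^*=o(1/p)$, so $H^*$ is admissible in $\Phi_1$. The common value of the two terms is
$$p\,(H^*)^{3-a}=p^{1/(4-a)}A^{(3-a)/(4-a)}.\tag{22}$$
By (21), this is polynomially smaller than $p^{1/(4-a)}$. By (20), it is therefore the order of $\Phi_1$. Since $n\ge1$ and $\Phi_2\ge1$, Theorem 1 shows that (22) is also the order of $\Delta^*$. Substituting (21) gives the stated formulas.

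**Part 4.** Suppose that $r\le cp$ along a sequence $p\to0$, for some constant $c\ge1$. Part 2 of Lemma 2 with $h=\lfloor1/(8cp)\rfloor$, together with (20), bounds $\bar\Delta$ below by a constant multiple of $p^{1/(4-a)}$. By (21) and (22), $\bar\Delta/\Delta^*\to\infty$ along this sequence, which contradicts $\bar\Delta=O(\Delta^*)$. ∎
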